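\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Gap}{\operatorname{Gap}}

\begin{document}
\title{Parallel Complexity of Convex Problems with $(\delta,L)$-Lipschitz Subgradient in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Parallel Complexity for $(\delta,L)$-Lipschitz Subgradients}
\institute{}
\maketitle

\begin{abstract}
Stonyakin, Vorontsova and Alkousa applied Mirror Prox to convex functions whose gradient is $L$-Lipschitz apart from jumps that sum to at most $\delta$ on every segment, aiming at about $1/\varepsilon$ iterations. We find how few iterations are possible in high dimension when each of them may make polynomially many oracle calls in parallel. The feasible set is a Euclidean ball of radius $R$ in $\R^n$, the condition on the gradient holds on all of $\R^n$, and queries are allowed anywhere. Let $\kappa=\delta R/\varepsilon\geqslant1$ and $\Lambda=LR^2/\varepsilon>0$. For $n\geqslant\kappa^{4/3}+\Lambda^2$, the optimal number of rounds of a randomized method is
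$$\min\left\{\kappa^{2/3}+(n\Lambda)^{1/3},\ \kappa^2+\sqrt{\Lambda}\right\}$$
up to factors polylogarithmic in $n$. The lower bound holds for the weak gap of the associated variational inequality. For fixed $L,\delta,R$, about $\frac1\varepsilon\log\frac1\varepsilon$ rounds suffice when $n=O(\varepsilon^{-2})$, and do not suffice when $n$ is any higher power of $1/\varepsilon$.
\end{abstract}

\section{Introduction}

The Mirror Prox method of A.\,S.\,Nemirovski \cite{Nem04} solves a variational inequality (VI) with a monotone Lipschitz-continuous operator in $O(1/\varepsilon)$ iterations. For bounded operators the complexity is of order $1/\varepsilon^2$. Stonyakin, Vorontsova and Alkousa \cite{SVA} proposed an adaptive version of Mirror Prox that covers operators with
\begin{equation}\label{eq:LD}
\|g(x)-g(y)\|\leqslant L\|x-y\|+\delta .
\end{equation}
Their main non-smooth example is the class $C^{1,1}_{L,\delta}$ of convex functions with $(\delta,L)$-Lipschitz subgradient \cite{St}. In this class $\delta$ bounds the \emph{sum} of all jumps of the gradient along a segment. Their method takes $O(LR^2/\varepsilon)$ iterations if a residual error depending on $\delta$ is accepted. Without this error the number of iterations is
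\begin{equation}\label{eq:SVA}
O\left(\Lambda+\kappa^2\right),\qquad\text{where}\quad \Lambda=\frac{LR^2}{\varepsilon},\quad \kappa=\frac{\delta R}{\varepsilon},
\end{equation}
and each iteration makes logarithmically many oracle calls.

A bound on the sum of the jumps says much more than \eqref{eq:LD}, and the standard hard functions have a large sum of jumps (Example~\ref{ex:nem}). So it is not clear how far \eqref{eq:SVA} can be improved on this class. We study this question in the parallel model of \cite{Nem94}, where an iteration, or \emph{round}, may contain polynomially many simultaneous oracle calls.

For $1$-Lipschitz convex functions on the unit ball, the construction of \cite{Nem94,BS} shows that $\widetilde\Omega(\min\{\varepsilon^{-2},n^{1/3}\})$ rounds are needed (tildes hide logarithms). Bubeck, Jiang, Lee, Li and Sidford \cite{BJLLS} replaced $n^{1/3}$ by $\sqrt n$ using a ``wall'' function. They also improved the $O(n^{1/4}/\varepsilon)$ rounds of randomized smoothing \cite{DBW} to $\widetilde O(n^{1/3}\varepsilon^{-2/3})$; see also \cite{Resque}. Parallel lower bounds for smooth functions are given in \cite{DG19}. The work closest in spirit to our upper bound is \cite{DG24}. There the smoothing error is bounded by the mean width of a set of subgradients, which gives $\widetilde O(1/\varepsilon)$ rounds for piecewise linear functions with polynomially many pieces. We assume nothing about the number of pieces.

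Our results concern the Euclidean ball, functions in $C^{1,1}_{L,\delta}(\R^n)$ with $L,\delta>0$, and randomized methods that may query anywhere in $\R^n$. They are as follows.

- Gaussian smoothing with standard deviation $\sigma$ changes a function of this class by at most $\sqrt{\pi/8}\,\delta\sigma+nL\sigma^2/2$. The jumps thus cost nothing in terms of dimension. For known $L$ and $\delta$ this gives a method with $\widetilde O(1+\kappa^{2/3}+(n\Lambda)^{1/3})$ rounds (Theorem~\ref{th:up}).

- Every method with polynomially many queries per round needs $\widetilde\Omega(\min\{\mathcal T,\sqrt n\})$ rounds (Theorem~\ref{th:low}), where
\begin{equation}\label{eq:T}
\mathcal T=\min\left\{\kappa^{2/3}+(n\Lambda)^{1/3},\ \kappa^2+\sqrt{\Lambda}\right\}.
\end{equation}
The proof builds a smooth hard function and then converts a chosen part of its curvature into jumps, whose sum is controlled on every line.

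- For $\kappa\geqslant1$ and $n\geqslant\kappa^{4/3}+\Lambda^2$ the optimal number of rounds is therefore $\mathcal T$, up to factors polylogarithmic in $n$ (Corollary~\ref{cor}).

\section{Problem Statement and Two Examples}

The norm is Euclidean and $Q=\{x\in\R^n:\|x\|\leqslant R\}$. The letters $c,C$ denote positive absolute constants, which may change from line to line. ``Smooth'' means $C^\infty$.

\begin{definition}[\cite{St,SVA}]\label{def}
A convex function $f:\R^n\to\R$ belongs to $C^{1,1}_{L,\delta}(\R^n)$ if, on every segment,
\begin{itemize}
\item[(i)] $f$ is differentiable at all but finitely many points;
\item[(ii)] the diameters of $\partial f$ at the exceptional points sum to at most $\delta$;
\item[(iii)] $\nabla f$ is $L$-Lipschitz on each subsegment without exceptional points.
\end{itemize}
\end{definition}

In \cite{SVA} the exceptional points may also accumulate at the end of a segment. On the whole space this adds nothing, because every segment can be extended. Any selection $g(x)\in\partial f(x)$ is monotone and satisfies \eqref{eq:LD}.

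As in \cite{SVA}, the quality of a point $\widetilde y\in Q$ for the VI with operator $g$ is measured by
\begin{equation}\label{eq:gap}
\Gap(\widetilde y)=\sup_{x\in Q}\langle g(x),\widetilde y-x\rangle\leqslant f(\widetilde y)-\min_Q f .
\end{equation}
We prove upper bounds for the right-hand side and lower bounds for the left-hand side, so the results apply to both criteria.

In each round a method chooses at most $B$ points of $\R^n$, using earlier answers and its own randomness, and receives the answers at all of them. After the last round it must output $\widetilde y\in Q$ that has accuracy $\varepsilon$ with probability at least $2/3$. Our method uses only $g(x)$. Our lower bound allows the oracle to return $f(x)$ and all of $\partial f(x)$.

\begin{example}\label{ex:balls}
Consider a weighted sum of distances to balls, as in the Fermat--Torricelli--Steiner problem of \cite{SVA}:
$$f(x)=\sum_k w_k\max\{\|x-a_k\|-r_k,0\},\qquad w_k\geqslant0,\quad \sum_kw_k=1,\quad r_k\geqslant r.$$
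A line meets each sphere at most twice, and the corresponding jump has size $w_k$. Hence $f\in C^{1,1}_{1/r,\,2}(\R^n)$ for any finite number of balls.
\end{example}

\begin{example}\label{ex:nem}
The classical function $\max_{i\leqslant N}(x_i-i\gamma)$ forces about $N$ steps at accuracy of order $R/\sqrt N$. The line $x_i(s)=i\gamma+2is-i^2$ passes through all its pieces, and the jumps sum to $\sqrt2(N-1)$. So $\kappa$ is at least of order $N^{3/2}$, and this function cannot give a bound above $\kappa^{2/3}$. It also violates (i), and it is not protected against distant parallel queries.
\end{example}

\section{Parallel Method Based on Gaussian Smoothing}

Let $\xi$ be a standard Gaussian vector, let $\varphi_s$ be the density of $s\xi$, and put $f_\sigma(x)=\E f(x+\sigma\xi)$. Under \eqref{eq:LD} alone, $f_\sigma-f$ may be of order $\delta\sigma\sqrt n$. We remove the factor $\sqrt n$ by averaging condition (ii) over random lines, as in the Cauchy--Crofton formula.

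\begin{lemma}\label{lem:smooth}
If $f\in C^{1,1}_{L,\delta}(\R^n)$, then for all $x\in\R^n$ and $\sigma>0$
$$0\leqslant f_\sigma(x)-f(x)\leqslant\sqrt{\pi/8}\;\delta\sigma+nL\sigma^2/2 .$$
\end{lemma}

\begin{proof}
The first inequality is Jensen's. The distributional Hessian of $f$ is a positive semidefinite matrix measure $A(p)\,dp+S$, with $S$ singular. So $\nabla f$ has locally bounded variation. We use two facts about such maps.

First, the density of $S$ with respect to its total variation has rank one almost everywhere \cite{Alberti}. Thus $S=\nu\nu^T\mu$, where $\|\nu(p)\|=1$ and $\mu=\tr S$.

Second, let $e$ be a unit vector and restrict $\nabla f$ to the lines $y+\R e$, $y\in e^\perp$. For almost every $y$ the absolutely continuous part of the derivative of the restriction has density $Ae$. Moreover, the measure $|Se|=|\langle\nu,e\rangle|\mu$ is the integral over $y$ of the variation measures of the singular parts \cite[Theorem 3.107]{AFP}. By Definition~\ref{def}, $\tr A\leqslant nL$ almost everywhere, and the singular variation on each line is at most $\delta$.

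Fix $r>0$ and a vector $\eta\neq0$. The function $p\mapsto\int_\R\varphi_r(p-x-t\eta)\,dt$ is constant on lines parallel to $\eta$, and its integral over $\eta^\perp$ is $1/\|\eta\|$. Therefore
\begin{equation}\label{eq:crofton}
\int\!\!\int_\R\varphi_r(p-x-t\eta)\,|\langle\nu(p),\eta\rangle|\,dt\,d\mu(p)\leqslant\delta .
\end{equation}
Now let $\eta$ be standard Gaussian and independent of $\xi$, and put $s=\sqrt{r^2+t^2}$. Given $r\xi+t\eta=w$, the vector $\eta$ is Gaussian with covariance $(r/s)^2I$. Hence
$$\E\big[\varphi_r(w-t\eta)\,|\langle\nu,\eta\rangle|\big]\geqslant\sqrt{2/\pi}\;\frac rs\,\varphi_s(w).$$
Put $\mathcal M(s)=\int\varphi_s(p-x)\,d\mu(p)$. Averaging \eqref{eq:crofton} and changing the variable from $t$ to $s$, we get
$$\int_r^\infty\frac{r\,\mathcal M(s)}{\sqrt{s^2-r^2}}\,ds\leqslant\sqrt{\pi/8}\;\delta .$$
Integrate over $r\in(0,\sigma)$ and keep only $s\leqslant\sigma$. Since $\int_0^s r(s^2-r^2)^{-1/2}dr=s$, this gives $\int_0^\sigma s\,\mathcal M(s)\,ds\leqslant\sqrt{\pi/8}\,\delta\sigma$. Finally, $f$ grows at most quadratically, so the heat equation gives
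$$\partial_sf_s(x)=s\tr\nabla^2 f_s(x)\leqslant s\,(nL+\mathcal M(s)).$$
It remains to integrate over $s\in(0,\sigma)$. \qed
\end{proof}

To use the lemma we combine three known ideas: acceleration with a ball oracle \cite{BJLLS,BallOr}, reweighting of Gaussian samples \cite{BJLLS,Resque}, and projections onto level sets \cite{LNN}. We give a short self-contained version. Put
$$K=1+\kappa+\sqrt{n\Lambda},\qquad \Gamma=2+\kappa+\Lambda,\qquad M=\Gamma^2\varepsilon/R,$$
$$\sigma=\frac R{4K},\qquad\theta=K^{-2/3},\qquad\Delta=\frac{\theta\varepsilon}{12},\qquad \bar f=f_\sigma-f_\sigma(0).$$

A \emph{sample at} $y\in Q$ consists of $g(y+\sigma\xi)$ and $g(ty+\sigma\xi)$, where $t$ is uniform on $[0;1]$ and independent of $\xi$. Let $w_h=\exp(\langle h,\xi\rangle-\|h\|^2/2)$. For $p=y+\sigma h\in Q$ with $\|h\|\leqslant1$, let $\widehat f_p$ be the average, over a group of $s$ independent samples, of the affine functions
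\begin{equation}\label{eq:est}
z\mapsto w_{th}\langle g(ty+\sigma\xi),p\rangle+w_h\langle g(y+\sigma\xi),z-p\rangle .
\end{equation}
The queries do not depend on $p$. Below, $\Pi_S$ is the projection onto a set $S$.

\begin{algorithm}
\caption{Parallel method for a given level $a$.}\label{alg}
{\bf Input:} $a$; set $x:=0$, $v:=0$, $U:=0$.
\begin{algorithmic}[1]
\STATE $y:=(1-\theta)x+\theta v$; $U':=(1-\theta)U+\theta a$; $S:=Q$. In one round, draw $\lceil36\Gamma^4\rceil+1$ groups of samples at $y$.
\STATE $p:=\Pi_S(y)$ (stop if $S$ is empty).
\STATE {\bf If} $\|p-y\|>\sigma$, {\bf then} set $v:=\Pi_Q(v+(p-y)/\theta)$ and go to item 1.
\STATE Compute $\widehat f_p$ from an unused group (stop if there is none).
\STATE {\bf If} $\widehat f_p(p)\leqslant U'+2\Delta$, {\bf then} set $x:=p$, $U:=U'+3\Delta$ and go to item 1.
\STATE {\bf Else} set $S:=S\cap\{z:\widehat f_p(z)\leqslant U'+\Delta\}$ and go to item 2.
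\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:up}
Given $L,\delta,R,\varepsilon$, there is a randomized method with $O(K^{2/3}\ln\Gamma)$ rounds and $(K+\Gamma)^{O(1)}$ queries per round such that, for every $f\in C^{1,1}_{L,\delta}(\R^n)$, its output satisfies $f(\widetilde y)-\min_Qf\leqslant\varepsilon$ with probability at least $2/3$.
\end{theorem}

\begin{proof}
First query $g(0)$. If $\|g(0)\|>(LR+\delta)^2R/\varepsilon$, output $\widetilde y=-Rg(0)/\|g(0)\|$. Indeed, for $x\in Q$, convexity and \eqref{eq:LD} give
$$f(x)-f(\widetilde y)\geqslant\frac{\|g(0)\|}{2R}\|x-\widetilde y\|^2-(LR+\delta)\|x-\widetilde y\|\geqslant-\varepsilon .$$
Otherwise, for $\|z\|\leqslant2R$,
$$\left(\E\|g(z+\sigma\xi)\|^2\right)^{1/2}\leqslant\|g(0)\|+\delta+2LR+L\sigma\sqrt n\leqslant M .$$
In particular, $\bar f$ is $M$-Lipschitz on $Q$. In this case run Algorithm~\ref{alg} simultaneously for all multiples $a$ of $\varepsilon/4$ in $[-MR;0]$, for $\lceil K^{2/3}(16+\ln(4\Gamma^2))\rceil$ rounds. Output the point $x$ of a run with the least final $U$.

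The expectation of \eqref{eq:est} is the tangent function $\bar f(p)+\langle\nabla\bar f(p),z-p\rangle$. Also,
$$\E\,w_h^2\|g(y+\sigma\xi)\|^2=e^{\|h\|^2}\E\|g(y+2\sigma h+\sigma\xi)\|^2\leqslant3M^2,$$
and the same holds for $ty$ and $th$. Given $y$, an unused group is independent of $p$. By Chebyshev's inequality, $\widehat f_p$ is within $\Delta$ of the tangent function on all of $Q$, except with probability $30M^2R^2/(s\Delta^2)$. Both $MR/\Delta$ and the total number of groups are polynomial in $K+\Gamma$. So a polynomial $s$ makes all estimates accurate with probability at least $2/3$. Assume this event. Then every run keeps $\bar f(x)\leqslant U$.

Let $u$ minimize $\bar f$ on $Q$, and consider a run with $\bar f(u)\leqslant a\leqslant\bar f(u)+\varepsilon/4$. In each round the point $w=(1-\theta)x+\theta u$ satisfies $\bar f(w)\leqslant U'$, so it stays in $S$. The slope of $\widehat f_p$ is at most $M+\Delta/R\leqslant2M$. Hence item 6 moves $p$ by at least $\Delta/(2M)$ and increases $\|p-y\|^2$ by at least $\Delta^2/(4M^2)$. Since $(2M\sigma/\Delta)^2\leqslant36\Gamma^4$, this run never stops early.

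If a round ends in item 3, then $\|w-p\|^2\leqslant\|w-y\|^2-\sigma^2$. Since $w-y=\theta(u-v)$, the value $\|u-v\|^2$ decreases by at least $\sigma^2/\theta^2$. This happens at most $(R\theta/\sigma)^2=16K^{2/3}$ times. Every other round multiplies $U-a-\varepsilon/4$ by $1-\theta$. Initially this quantity is at most $MR=\Gamma^2\varepsilon$, so at the end it is at most $\varepsilon/4$.

The output therefore satisfies $\bar f(\widetilde y)\leqslant\bar f(u)+3\varepsilon/4$. By Lemma~\ref{lem:smooth}, $0\leqslant f_\sigma-f\leqslant\varepsilon/4$, and the claim follows. \qed
\end{proof}

\begin{remark}\label{rem:seq}
Inequality \eqref{eq:LD} implies $f(y)\leqslant f(x)+\langle g(x),y-x\rangle+\frac L2\|y-x\|^2+\delta\|y-x\|$. For convex functions with this property, the accelerated method of \cite{GL} has error $O(LR^2/T^2+\delta R/\sqrt T)$ after $T$ subgradient calls. So $O(1+\kappa^2+\sqrt\Lambda)$ rounds also suffice.
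\end{remark}

\section{Conversion of Curvature into Jumps}

For a field $H$ of positive semidefinite $m\times m$ matrices on $\R^m$, define
$$J(H)=\sup_{x,\ \|v\|=1}\int_\R\sqrt{\tr H(x+tv)\cdot\langle H(x+tv)v,v\rangle}\;dt .$$
We show that a part $H$ of the Hessian of a convex function can be exchanged for jumps whose sum is of order $J(H)$. The splitting into rank-one terms and the fast oscillations come from Nash's construction of isometric embeddings \cite{Nash}. Let $m\leqslant n$, and let $P:\R^n\to\R^m$ be the projection onto the first $m$ coordinates.

\begin{lemma}\label{lem:corr}
Fix $\eta,C_0>0$. Let $F$ be a smooth function on $\R^m$. Let $H_j$ be at most three smooth positive semidefinite fields, supported in $\{\|x\|\leqslant C_0\}$ and with $C^2$-norms at most $C_0$. Suppose that $0\preceq\nabla^2F-\sum_jH_j\preceq L_0I$. Then there is a convex function $f$ on $\R^n$ such that:
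\begin{itemize}
\item[(a)] $f\in C^{1,1}_{L',\delta'}(\R^n)$, where $L'=L_0+\eta$ and $\delta'=2\sum_jJ(H_j)+\eta$;
\item[(b)] $|f(x)-F(Px)|\leqslant\eta(1+\|x\|^2)$;
\item[(c)] $f(x)$ is computed from $x$, $F(Px)$ and the matrices $H_j(Px)$ by a rule that depends only on $n,m,\eta,C_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\gamma>0$ be small. Cover the positive semidefinite matrices of norm at most $C_0$ by finitely many open balls of radius $\gamma$ centered at such matrices. Take $0$ as one of the centers, and delete the point $0$ from the other balls. A smooth partition of unity and the spectral decompositions of the centers give finitely many unit vectors $u_i$ and smooth functions $a_i\geqslant0$ with
$$a_i(0)=0,\qquad\Big\|\sum_ia_i(H)u_iu_i^T-H\Big\|\leqslant\gamma .$$
Let $b$ be the $1$-periodic function with $b(s)=(|s|-s^2)/2$ for $|s|\leqslant1$. For small $h\in(0;1)$ put
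$$c_i(x)=\sum_ja_i(H_j(Px)),\qquad\vartheta_i(x)=\frac{\langle u_i,Px\rangle}h+\frac1{1+\|x\|^2},$$
$$f(x)=F(Px)+2\gamma\|x\|^2+h^2\sum_ic_i(x)\,b(\vartheta_i(x)).$$
Then (c) holds, and so does (b) if $\gamma$ and then $h$ are small. In this proof the constants in $O(h)$ and $O(1)$ depend only on $n,m,C_0,\gamma$.

Outside the surfaces $\{\vartheta_i\in\mathbb Z\}$ we have $b''=-1$, so
$$\nabla^2f=P^T\Big(\nabla^2F-\sum_ic_iu_iu_i^T\Big)P+4\gamma I+O(h).$$
For small $h$ this matrix lies between $0$ and $(L_0+8\gamma)I$.

On any line, $\vartheta_i$ is an affine function plus the reciprocal of a positive polynomial of degree two. Its derivative has at most four zeros. So the line splits into at most five intervals of strict monotonicity of $\vartheta_i$, and each segment meets the surfaces at finitely many points.

At a point $x$ of the surfaces, the derivative of $f$ in a direction $v$ is a linear function of $v$ plus $\frac{h^2}2\sum c_i(x)|\langle\nabla\vartheta_i(x),v\rangle|$. The sum is over those $i$ for which $\vartheta_i(x)\in\mathbb Z$. Hence the slope of $f$ along a line can only jump upwards, and $f$ is convex. Moreover, $\partial f(x)$ is a sum of segments. Since $\|\nabla\vartheta_i\|\leqslant2/h$,
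$$\operatorname{diam}\partial f(x)\leqslant2h\sum_{i:\ \vartheta_i(x)\in\mathbb Z}c_i(x).$$
The gradient of a convex function is continuous on the set where it exists. So (i) and (iii) hold, with the constant $L_0+8\gamma$.

To check (ii), fix a segment of a line $x+tv$. If $t'<t''$ are consecutive points with $\vartheta_i\in\mathbb Z$ in one interval of monotonicity, then $\int_{t'}^{t''}|\vartheta_i'|\,dt=1$. Hence $c_i(t')\leqslant\int_{t'}^{t''}(c_i|\vartheta_i'|+|c_i'|)\,dt$. The maximum of $c_i$, its variation along the line, and the variation of $1/(1+\|\cdot\|^2)$ are all $O(1)$. So the sum of the diameters is at most
$$2\sum_j\int_\R\sum_ia_i(H_j)\,|\langle u_i,Pv\rangle|\,dt+O(h).$$
If $Pv=0$, the integrals vanish. Otherwise we may normalize $\|Pv\|=1$. Then each integrand vanishes outside an interval of length $2C_0$. By the Cauchy--Schwarz inequality it is at most $\sqrt{(\tr H_j+m\gamma)(\langle H_jPv,Pv\rangle+\gamma)}$. Choosing $\gamma$ and then $h$ small gives (a). \qed
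\end{proof}

\section{Lower Bound on the Number of Rounds}

\begin{theorem}\label{th:low}
Let $L,\delta,R,\varepsilon>0$, $B\geqslant1$ and $\ell=\ln(8Bn)$. Suppose that a randomized method with $T$ rounds of at most $B$ queries achieves $\Gap(\widetilde y)\leqslant\varepsilon$ with probability at least $2/3$ for every $f\in C^{1,1}_{L,\delta}(\R^n)$. Then, with $\mathcal T$ from \eqref{eq:T},
$$T\geqslant c\,\ell^{-6}\min\{\mathcal T,\sqrt n\}-2 .$$
\end{theorem}

As in \cite{Nem94}, the hard function reveals one random direction per round. As in \cite{BJLLS}, a wall makes distant queries useless. We need new versions of both ingredients in order to control $J$.

Fix integers $m\geqslant N\geqslant2$, a number $0<\beta\leqslant1/(32N)$ and orthonormal vectors $v_1,\ldots,v_N\in\R^m$. Put
$$R_0=32N^{3/2},\quad D=\frac1{32\beta^2\sqrt N},\quad q=\lceil6\log_2D\rceil,\quad\Omega=\{x\in\R^m:\|x\|<11D\}.$$
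Note that $D\geqslant R_0>90$. For $0\leqslant k\leqslant N$ write
$$x_i=\langle v_i,x\rangle,\qquad z_k=x-\sum_{i\leqslant k}x_iv_i,\qquad r_k=\sqrt{1+\beta^2\|z_k\|^2}.$$
We call $x$ \emph{$k$-typical} if $|x_j|<r_k$ for all $k<j\leqslant N$. This is an open condition.

\subsection{The Wall}

Fix an even smooth function $\rho$ with $\rho(t)=t^2/2$ for $|t|\leqslant1$, $0\leqslant\rho''\leqslant1$ and $|\rho'|\leqslant2$. Define
$$\omega_k(x)=\min_{s>0}\Phi_k(x,s),\qquad\Phi_k(x,s)=\frac s2+\frac{r_k^2}{2s}+\beta^2\sum_{i\leqslant k}s\,\rho(x_i/s).$$

\begin{lemma}\label{lem:wall}
The function $\omega_k$ is smooth, convex and $\beta$-Lipschitz, and
\begin{equation}\label{eq:wall}
r_k\leqslant\omega_k\leqslant r_k+2\beta^2\sum_{i\leqslant k}|x_i| .
\end{equation}
On $\Omega$ we have $\nabla^2\omega_k\preceq(2\beta^2/\omega_k)I$. Near a $k$-typical point, $\omega_k=\omega_{k+1}=\ldots=\omega_N$.
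\end{lemma}

\begin{proof}
The function $\Phi_k$ is jointly convex, has $\partial_s^2\Phi_k>0$, and tends to infinity as $s\to0$ or $s\to\infty$. So the minimizer $s=s(x)$ is unique and smooth, and $\omega_k$ is smooth and convex. We have $t\rho'(t)-\rho(t)\geqslant\rho'(t)^2/2$, because the difference vanishes at zero and has derivative $\rho''(t)(t-\rho'(t))$. Hence the equation $\partial_s\Phi_k=0$ gives
$$1\geqslant r_k^2/s^2+\beta^2\sum_{i\leqslant k}\rho'(x_i/s)^2 .$$
This shows that $s(x)\geqslant r_k$ and $\|\nabla\omega_k\|\leqslant\beta$.

The bounds \eqref{eq:wall} follow from $0\leqslant\rho(t)\leqslant2|t|$; for the upper one take $s=r_k$. On $\Omega$ they give $\omega_k\leqslant r_k+1\leqslant2s(x)$. Also $\nabla^2\omega_k\preceq\nabla^2_{xx}\Phi_k\preceq(\beta^2/s)I$, which proves the Hessian bound.

If $x$ is $k$-typical, then $|x_j|<s(x)$ for $j>k$. So $\Phi_k,\ldots,\Phi_N$ coincide near $(x,s(x))$. By convexity their minima in $s$ coincide near $x$. \qed
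\end{proof}

\subsection{The Smooth Hard Function}

We replace the maximum of Example~\ref{ex:nem} by a soft maximum in which the $i$-th coordinate is smoothed at a scale proportional to $1+|x_i|$.

Fix a smooth convex function $\chi$ with $\chi(s)=0$ for $s\leqslant1$ and $\chi(s)=s-2$ for $s\geqslant3$. For $u>4t$ put
$$\phi(t,u)=\frac{\tau^{q+2}}{\zeta^q},\qquad\tau=\sqrt{1+t^2},\qquad\zeta=u-4t,\qquad\psi=\chi\circ\phi .$$
Let $1\leqslant k\leqslant N$. Put $t_0(x)=32N(\omega_k(x)-3)$, and $t_i(x)=x_i$ for $1\leqslant i\leqslant k$. These functions are convex and $1$-Lipschitz. For $x\in\Omega$ define $\lambda=\lambda_k(x)$ by the equation
\begin{equation}\label{eq:impl}
\sum_{i=0}^k\psi(t_i(x),\lambda+44i)=2^{q-1}.
\end{equation}
For $\lambda>\max_i(4t_i-44i)$ the left-hand side decreases from $+\infty$ to $0$, and its derivative is negative wherever it is positive. So the solution is unique and smooth.

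A subscript $i$ on $\phi,\psi,\tau,\zeta$ means the value at $(t_i,\lambda+44i)$. Call an index $i$ \emph{active} if $\phi_i\geqslant1$. The other terms of \eqref{eq:impl} vanish with all their derivatives. Since $\phi_i\leqslant2^{q-1}+2\leqslant2^q$, we have $\zeta_i\geqslant\tau_i/2$. On $\Omega$ we have $\tau_i\leqslant14D$, and $2^q\geqslant D^6$. Hence
\begin{equation}\label{eq:inactive}
\zeta_i\geqslant2\tau_i\ \Longrightarrow\ \phi_i<1 .
\end{equation}
Thus $\tau_i/2\leqslant\zeta_i<2\tau_i$ for active indices. Some index is active, so
\begin{equation}\label{eq:sandwich}
\max_{0\leqslant i\leqslant k}(4t_i-44i)<\lambda_k\leqslant\max_{0\leqslant i\leqslant k}(4t_i+2\tau_i).
\end{equation}

\begin{lemma}\label{lem:chain}
On $\Omega$ the function $\lambda=\lambda_k$ is convex and $7$-Lipschitz. Its Hessian is $A+p_0\nabla^2t_0$, where $A$ and $p_0$ are smooth, $0\leqslant p_0\leqslant7$ and $0\preceq A\preceq Cq^2I$. Along every chord of $\Omega$ with unit direction $v$,
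$$\int\sqrt{\tr A\cdot\langle Av,v\rangle}\;dt\leqslant Cq^2 .$$
\end{lemma}

\begin{proof}
At an active index,
$$-\partial_u\phi=\frac{q\phi}\zeta,\qquad\frac{\partial_t\phi}{-\partial_u\phi}=4+\frac{q+2}q\cdot\frac{t\zeta}{\tau^2}\in[1;7].$$
Put $Z=-\sum_i\partial_u\psi_i$ and $p_i=\partial_t\psi_i/Z$. Then $p_i\geqslant0$ and $\sum_ip_i\leqslant7$. Differentiating \eqref{eq:impl} gives $\nabla\lambda=\sum_ip_i\nabla t_i$ and $\nabla^2\lambda=A+p_0\nabla^2t_0$, where
$$\langle Av,v\rangle=\frac1Z\sum_i\langle\nabla^2\psi_i\,w_i,w_i\rangle,\qquad w_i=\big(\langle\nabla t_i,v\rangle,\langle\nabla\lambda,v\rangle\big)\in\R^2 .$$

The second derivative of $\phi$ in a direction $(a,b)$, divided by $\phi$, equals
$$(q+2)(q+1)X^2-2q(q+2)XY+q(q+1)Y^2+(q+2)\frac{a^2}{\tau^4},$$
where $X=ta/\tau^2$ and $Y=(b-4a)/\zeta$. The quadratic form in $(X,Y)$ has determinant $q(q+2)$ and trace $2(q+1)^2$. So its eigenvalues lie in $[1/3;\,2(q+1)^2]$. Also $X^2+a^2/\tau^4=a^2/\tau^2$. Thus $\phi$ and $\psi$ are convex, so $A\succeq0$ and $\lambda$ is convex. At an active index,
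$$c\,\frac{\phi_i}{\tau_i^2}\,I\preceq\nabla^2\phi_i\preceq Cq^2\frac{\phi_i}{\tau_i^2}\,I .$$

Let $\mathcal I=\{i:\phi_i\geqslant3\}$ and $\Theta=Z^{-1}\sum_{i\in\mathcal I}\phi_i/\tau_i^2$. For $i\in\mathcal I$ we have $\nabla^2\psi_i=\nabla^2\phi_i$. For the other indices, $\psi_i\leqslant1$ and $\|\nabla^2\psi_i\|\leqslant Cq^2$. Further,
$$Z\geqslant\sum_{i\in\mathcal I}\frac{\phi_i}{\tau_i}\geqslant\frac{2^{q-1}-N-1}{14D}\geqslant(N+1)D .$$
We conclude that
\begin{equation}\label{eq:key}
\Theta\leqslant1,\qquad\tr A\leqslant Cq^2(\Theta+1/D),\qquad\langle Av,v\rangle\geqslant c\,\Theta\,\langle\nabla\lambda,v\rangle^2 .
\end{equation}
In particular, $A\preceq Cq^2I$.

Let primes denote derivatives along the chord, and put $e=|\lambda'|+1/D\leqslant8$. By \eqref{eq:key} and $\langle Av,v\rangle\leqslant\lambda''$, we have $\Theta e^2\leqslant C\lambda''+2/D^2$. Therefore
$$2\sqrt{(\Theta+1/D)\lambda''}\leqslant\frac{\lambda''}e+(\Theta+1/D)\,e\leqslant C\Big(\frac{\lambda''}e+\frac1D\Big).$$
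The chord has length at most $22D$. Since $\lambda'$ increases within $[-7;7]$, we have $\int\lambda''/e\,dt\leqslant2\ln(1+7D)\leqslant Cq$. Together with the trace bound in \eqref{eq:key}, this proves the last claim. \qed
\end{proof}

We now extend $\lambda_k$ to the whole space. Let $G(x)=10\sqrt{\|x\|^2+D^2}-30D$. By \eqref{eq:sandwich}, $|\lambda_k(0)|\leqslant44\leqslant D$. Hence $\lambda_k-G\geqslant3D$ for $\|x\|\leqslant D$, and $\lambda_k-G\leqslant D$ for $10D\leqslant\|x\|<11D$. Define
$$F_k=G+2D+D\,\chi\Big(\frac{\lambda_k-G}D\Big)\ \text{ on }\Omega,\qquad F_k=G+2D\ \text{ for }\|x\|\geqslant10D .$$
This function is smooth and $10$-Lipschitz, depends only on $v_1,\ldots,v_k$, and equals $\lambda_k$ for $\|x\|\leqslant D$. Its Hessian is the sum of three smooth positive semidefinite fields,
$$H_1=\chi'A,\qquad H_2=32N\chi'p_0\nabla^2\omega_k,$$
$$H_3=(1-\chi')\nabla^2G+\frac{\chi''}D\,\nabla(\lambda_k-G)\nabla(\lambda_k-G)^T .$$
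Here $\chi'$ and $\chi''$ are evaluated at $(\lambda_k-G)/D$. For $\|x\|\geqslant10D$ we have $H_1=H_2=0$ and $H_3=\nabla^2G$.

\begin{lemma}\label{lem:fields}
These fields satisfy
$$\|H_1\|\leqslant Cq^2,\qquad J(H_1)\leqslant Cq^2,$$
$$\|H_2\|+\|H_3\|\leqslant CN\beta^2,\qquad J(H_2)+J(H_3)\leqslant Cq\sqrt m .$$
\end{lemma}

\begin{proof}
The bounds for $H_1$ follow from Lemma~\ref{lem:chain}.

Write $\omega=\omega_k$. By Lemma~\ref{lem:wall}, $H_2\preceq(CN\beta^2/\omega)I$, where $\omega\geqslant1$. Along a chord of $\Omega$ we also have $\langle H_2v,v\rangle\leqslant CN\omega''$. So the integrand in $J(H_2)$ is at most $CN\beta\sqrt m\sqrt{\omega''/\omega}$, and $N\beta\leqslant1$. Next,
$$2\sqrt{\frac{\omega''}\omega}\leqslant\frac{\omega''}{|\omega'|+1/D}+\frac{|\omega'|}\omega+\frac1D .$$
The right-hand side integrates to at most $Cq$, since $\omega$ is convex, $|\omega'|\leqslant1$ and $1\leqslant\omega\leqslant1+11D$.

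Finally, $\|H_3\|\leqslant C/D\leqslant CN\beta^2$. So a chord of $\Omega$ contributes at most $C\sqrt m$ to $J(H_3)$. Parametrize the whole line so that $\|x\|^2+D^2=t^2+d^2$ with $d>0$. Then $\tr\nabla^2G\leqslant10m(t^2+d^2)^{-1/2}$ and $G''=10d^2(t^2+d^2)^{-3/2}$. Hence the rest of the line contributes at most $10\pi\sqrt m$. \qed
\end{proof}

\begin{lemma}\label{lem:hide}
(a) Let $0\leqslant k<N$. Near a $k$-typical point, $F_N$ and its three fields coincide with $F_{k+1}$ and its three fields.

(b) The point $x^*=-32N\sum_{i\leqslant N}v_i$ has norm $R_0$. Every $(N-1)$-typical point $x$ with $\|x\|\leqslant R_0$ satisfies $F_N(x)\geqslant F_N(x^*)+11N$.
\end{lemma}

\begin{proof}
(a) It suffices to consider points of $\Omega$. By Lemma~\ref{lem:wall}, near the given point $\omega_k=\omega_{k+1}=\omega_N=:\omega$ and $|x_j|<\omega$ for $j>k$. Hence $4x_j+2\sqrt{1+x_j^2}<7\omega$ for these $j$. Let $j\geqslant k+2$ and apply \eqref{eq:sandwich}.

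If $\omega\leqslant4$, the index $k+1$ gives $\lambda_{k+1}+44j>44-4\omega\geqslant7\omega$. If $\omega>4$, the index $0$ gives $\lambda_{k+1}>128N(\omega-3)>7\omega$.

By \eqref{eq:inactive}, all indices $j\geqslant k+2$ are inactive at $\lambda=\lambda_{k+1}$. So $\lambda_{k+1}$ solves the equation for $\lambda_N$, and the additional terms do not contribute to $A$ or $p_0$.

(b) By \eqref{eq:wall}, $\omega_N(x^*)\leqslant1+64\beta^2N^2\leqslant2$. So $t_i(x^*)\leqslant-32N$ for all $i$, and \eqref{eq:sandwich} gives $F_N(x^*)\leqslant-64N+2\leqslant-63N$. If $\omega_N(x)>4$, then $F_N(x)>0$. Otherwise $|x_N|<4$, and $F_N(x)>-16-44N\geqslant-52N$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{th:low}}

Let $N\geqslant2$ and $4096N^2\ell\leqslant m\leqslant n$, and take $\beta=2\sqrt{\ell/m}$. Then $\beta\leqslant1/(32N)$ and $D\leqslant n$, so $q\leqslant C\ell$. We first work on the ball of radius $R_0$ in $\R^n$, with accuracy $\varepsilon_0=N/\ell$.

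\smallskip\noindent\emph{Step 1: three families.} From $F_k$ we obtain functions $f_k\in C^{1,1}_{L',\delta'}(\R^n)$ in one of three ways. The constants come from Lemma~\ref{lem:fields}, and $\eta\leqslant1/(1+R_0^2)$ is as small as we wish.
\begin{itemize}
\item[(A)] Take $m=n$ and $f_k=F_k$. Then $L'\leqslant C\ell^2$ and there are no jumps.
\item[(B)] Take $m=n$ and apply Lemma~\ref{lem:corr} with the single field $H_1$. Then $L'\leqslant CN\ell/n$ and $\delta'\leqslant C\ell^2$.
\item[(C)] Take $m=\lceil4096N^2\ell\rceil$. Multiply $H_3$ by a fixed smooth compactly supported cutoff with values in $[0;1]$, chosen so that the discarded part has norm at most $\eta$. Apply Lemma~\ref{lem:corr} with this field, $H_1$ and $H_2$. Then $L'\leqslant2\eta$ and $\delta'\leqslant CN\ell^{3/2}$.
\end{itemize}
The fields depend smoothly on $(x,v_1,\ldots,v_k)$, and the set of orthonormal systems is compact. So one constant $C_0$, and hence one rule in Lemma~\ref{lem:corr}(c), serves all $k$ and all systems. Thus $f_k$ depends only on $v_1,\ldots,v_k$. By Lemma~\ref{lem:hide}(a), $f_N=f_{k+1}$ near every $x$ such that $Px$ is $k$-typical.

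\smallskip\noindent\emph{Step 2: one direction per round.} Choose $v_1,\ldots,v_N$ uniformly at random. Consider a method with $N-1$ rounds, and fix its internal randomness. In an auxiliary run, answer the queries of round $k$ according to $f_k$. Then the queries of round $k+1$ depend only on $v_1,\ldots,v_k$. We treat the output $\widetilde y$ as a query of round $N$.

Given $v_1,\ldots,v_k$, each $v_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension $m-k\geqslant m/2$. For a fixed $z$ in this subspace, the standard bound on spherical caps \cite[Lemma 2.2]{KBall} gives
$$\Pr\{|\langle v_j,z\rangle|>\beta\|z\|\}\leqslant2e^{-(m-k)\beta^2/2}\leqslant2e^{-\ell}=\frac1{4Bn}.$$
There are at most $BN^2\leqslant Bn$ pairs of a query and an index $j$. So with probability at least $3/4$, for every $k$ and every query $x$ of round $k+1$, the point $Px$ is $k$-typical. On this event, by induction, the auxiliary run is the true run on $f_N$, and $P\widetilde y$ is $(N-1)$-typical.

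\smallskip\noindent\emph{Step 3: the gap.} Assume this event, and regard $x^*$ as a point of $\R^n$. Put $y_s=\widetilde y+s(x^*-\widetilde y)$ and $s_0=N/(2R_0)$, so that $\|y_{s_0}-\widetilde y\|\leqslant N$. The function $F_N$ is $7$-Lipschitz on the ball of radius $R_0$. By Lemma~\ref{lem:hide}(b) and Lemma~\ref{lem:corr}(b),
$$f_N(y_{s_0})-f_N(x^*)\geqslant11N-7N-2\geqslant3N .$$
On the other hand, for any selection $g$ of $\partial f_N$,
$$f_N(y_{s_0})-f_N(x^*)=\int_{s_0}^1\langle g(y_s),\widetilde y-y_s\rangle\frac{ds}s\leqslant\Gap(\widetilde y)\ln(64\sqrt N)\leqslant\ell\,\Gap(\widetilde y).$$
Hence $\Gap(\widetilde y)>\varepsilon_0$. Averaging over the randomness of the method, we find a fixed $f_N$ on which it fails with probability at least $3/4$.

\smallskip\noindent\emph{Step 4: scaling.} The function $x\mapsto(\varepsilon/\varepsilon_0)f_N(R_0x/R)$ is equally hard at radius $R$ and accuracy $\varepsilon$. It belongs to $C^{1,1}_{L,\delta}(\R^n)$ if
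$$1024N^2\ell L'\leqslant\Lambda\qquad\text{and}\qquad32\sqrt N\,\ell\,\delta'\leqslant\kappa .$$
For the three families it is enough to have, respectively,
$$\text{(A)}\ N\leqslant\frac{c\sqrt\Lambda}{\ell^{3/2}},\qquad\text{(B)}\ N\leqslant c\min\Big\{\frac{(n\Lambda)^{1/3}}{\ell^{2/3}},\frac{\kappa^2}{\ell^6}\Big\},\qquad\text{(C)}\ N\leqslant\frac{c\,\kappa^{2/3}}{\ell^{5/3}}.$$
In each case we also need $4096N^2\ell\leqslant n$. Finally,
$$\mathcal T\leqslant\sqrt\Lambda+\min\{(n\Lambda)^{1/3},\kappa^2\}+\kappa^{2/3}.$$
So for a small $c$ the number $N=\lfloor c\,\ell^{-6}\min\{\mathcal T,\sqrt n\}\rfloor$ meets the conditions of one of the families. If $N\geqslant2$, this gives $T\geqslant N$. If $N<2$, there is nothing to prove. \qed

\begin{corollary}\label{cor}
Let $\kappa\geqslant1$, $\Lambda>0$ and $n\geqslant\kappa^{4/3}+\Lambda^2$. Let $B=n^b$, where $b$ is a sufficiently large constant. Then the optimal number of rounds on $C^{1,1}_{L,\delta}(\R^n)$ equals $\mathcal T$ up to factors polylogarithmic in $n$. This holds for both criteria in \eqref{eq:gap}.
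\end{corollary}

\begin{proof}
Here $1\leqslant\mathcal T\leqslant2\sqrt n$ and $K+\Gamma=O(n)$. Apply Theorem~\ref{th:up}, Remark~\ref{rem:seq} and Theorem~\ref{th:low}. At least one round is always needed, since the class contains all linear functions. \qed
\end{proof}

\begin{remark}
Fix $L,\delta,R$, and let $n=\lceil\varepsilon^{-a}\rceil$ with $\varepsilon\to0$. For $a\leqslant2$, Theorem~\ref{th:up} gives $O(\frac1\varepsilon\log\frac1\varepsilon)$ rounds with no residual error. For $2\leqslant a\leqslant5$ the optimal number of rounds is $\widetilde\Theta(\varepsilon^{-(a+1)/3})$. For $a\geqslant5$ it is $\widetilde\Theta(\varepsilon^{-2})$. In this last range the estimate \eqref{eq:SVA} of \cite{SVA} is optimal on the class up to logarithms, even among parallel methods.
\end{remark}

\begin{remark}
Summability of the jumps is essential in Theorem~\ref{th:up}. The gradient of $F_N$ satisfies \eqref{eq:LD} with $L=0$ and $\delta=20$. So family (A) shows that, under \eqref{eq:LD} alone, $\widetilde\Omega(\min\{\kappa^2,\sqrt n\})$ rounds are needed; this is the bound of \cite{BJLLS}. For $2<a<5$ it exceeds the bound of Theorem~\ref{th:up} by a power of $1/\varepsilon$.
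\end{remark}

\section{Conclusion}

We have found, up to logarithms, the parallel complexity of convex problems with $(\delta,L)$-Lipschitz subgradient on a Euclidean ball, for $\kappa\geqslant1$ and $n\geqslant\kappa^{4/3}+\Lambda^2$. When $n\Lambda\leqslant\kappa^2$ it is $\kappa^{2/3}$, which does not depend on the dimension. It then grows as $(n\Lambda)^{1/3}$ until it reaches the sequential bound $\kappa^2+\sqrt\Lambda$.

The lower bound applies to any class of monotone operators that contains these subgradients. The upper bound is proved only for subgradients of convex functions. It uses the values of $L$ and $\delta$ and makes queries outside the feasible set. We have not optimized the logarithmic factors, and our bounds do not match when $\mathcal T$ is much larger than $\sqrt n$.

\end{document}
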